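# Iterated expectile-based estimation of the functional tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heavy-tailed models, extreme expectiles and quantiles are asymptotically proportional. Girard, Stupfler and Usseglio-Carleve used this fact to correct a pilot estimator of the tail index $\gamma$ given a functional covariate, often lowering its variance. We ask what happens when the correction is repeated. We consider independent data with $0<\gamma<1$, under second-order and bias conditions, adding a smoothness condition at the two critical values below. The iterates are consistent uniformly in the number of steps if and only if $\gamma_\star\le\gamma\le1/2$, where $\gamma_\star\approx0.098$. Inside this interval they have a Gaussian limit that does not involve the pilot. At its endpoints they keep the usual rate, but their limits are arcsine mixtures with no mean. Above $1/2$ they end near $1/2$ or near $1$. Below $\gamma_\star$ they escape from $\gamma$ in logarithmic time. Nevertheless, the geometric mean of sufficiently many iterates recovers $\gamma$ at the usual rate for every $\gamma<1/2$.

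**Keywords.** Arcsine law, conditional tail index, expectiles, functional kernel estimator, heavy tails, iterated estimator, period doubling.

## 1 Introduction

Expectiles, the least squares analogues of quantiles due to Newey and Powell (1987), are now a standard measure of tail risk. Their behavior at high levels is governed by the tail index. Let $\bar F$ be the survival function of an integrable, heavy-tailed variable with tail index $\gamma\in(0,1)$. Its expectile $e(\alpha)$ and quantile $q(\alpha)$ satisfy

$$\frac{e(\alpha)}{q(\alpha)}\to(\gamma^{-1}-1)^{-\gamma}\quad\text{and}\quad\frac{\bar F(e(\alpha))}{1-\alpha}\to\gamma^{-1}-1\qquad\text{as }\alpha\to1,\tag{1.1}$$

see Bellini et al. (2014) and Daouia et al. (2018). The first relation turns a tail index into an expectile. The second turns an expectile into a tail index, and was used for that purpose by Girard et al. (2022b).

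Working with a functional covariate, Girard et al. (2022a) composed the two operations. A pilot estimate of $\gamma$ yields an expectile estimate, whose exceedance frequency yields a new estimate of $\gamma$. Their Theorem 6 shows that this lowers the asymptotic variance over a sizeable range of $\gamma$. The output can be fed back in, so it is natural to ask whether further steps help, and where they lead. To our knowledge, only the first step has been studied.

The answer depends on the position of $\gamma$ relative to $1/2$ and to the root $\gamma_\star\approx0.0982$ of $(1-\gamma)\log(\gamma^{-1}-1)=2$. Under the assumptions of Section 2, and with $k_n$ the effective number of tail observations, it reads as follows.

| Tail index | Iterates started from the pilot, after many steps |
|---|---|
| $0<\gamma<\gamma_\star$ | escape from $\gamma$ in order $\log k_n$ steps |
| $\gamma=\gamma_\star$ | rate $\sqrt{k_n}$, oscillation whose amplitude is an arcsine mixture |
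| $\gamma_\star<\gamma<1/2$ | rate $\sqrt{k_n}$, Gaussian limit |
| $\gamma=1/2$ | rate $\sqrt{k_n}$, arcsine mixture |
| $1/2<\gamma<1$ | random limit, equal to $1/2$ or $1$ |

All five cases occur in the first simulation design of Girard et al. (2022a), where $\gamma$ ranges over $[0.06,0.61]$.

Iterated estimators are well understood when the population map is a contraction; see Johansen and Nielsen (2013), Hansen and Lee (2021) and Jiao (2026). Our treatment of the middle range follows their approach. Kasahara and Shimotsu (2012) discuss divergence when contraction fails. For slowly converging maps, Ho et al. (2020) give general error bounds, which we compare with our limit laws in Section 4. We know of no earlier arcsine limit for an iterated estimator. The fixed point iterations of Ha et al. (2025) address a different problem, that of computing an expectile.

Section 2 sets out the model. Section 3 treats the stable range, Section 4 its endpoints, and Section 5 the unstable ranges. Section 6 shows how averaging restores consistency. The results are asymptotic, and no simulation study is attempted. The proofs are in the Appendix.

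## 2 Notation and assumptions

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(\mathbf X,Y)\in E\times\mathbb R$, where $(E,d)$ is a semi-metric space. We assume that regular conditional survival functions $\bar F(\cdot|\mathbf x')$ exist. A point $\mathbf x\in E$ is fixed and omitted from most of the notation. Let $h_n\to0$ be a bandwidth and $\alpha_n=1-p_n\to1$ a level, and let $q_n$ be the conditional $\alpha_n$-quantile at $\mathbf x$. With $K_i=K(d(\mathbf x,\mathbf X_i)/h_n)$ and $\mu_b=\mathbb E[K_1^b]$, put

$$\hat{\bar F}_n(y)=\frac{\sum_iK_i\mathbb 1_{\{Y_i>y\}}}{\sum_iK_i},\qquad\hat q_n(\alpha)=\inf\{y:\hat{\bar F}_n(y)\le1-\alpha\},\qquad k_n=np_n\frac{\mu_1^2}{\mu_2}.$$

The pilot is the estimator of Gardes and Girard (2012), with a fixed integer $J\ge3$:

$$\hat\gamma_0=\frac1{\log J!}\sum_{j=1}^J\log\frac{\hat q_n(1-p_n/j)}{\hat q_n(\alpha_n)}.$$

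The correction suggested by (1.1), and its iterates, are

$$T_n(g)=\frac{p_n}{p_n+\hat{\bar F}_n\big((g^{-1}-1)^{-g}\,\hat q_n(\alpha_n)\big)},\qquad\hat\gamma_m=T_n^m(\hat\gamma_0),\tag{2.1}$$

with $T_n(1)=1$. Powers of maps always denote composition. Thus $\hat\gamma_1$ is estimator (5.3) of Girard et al. (2022a).

The next three conditions are in force throughout. They ensure that (2.1) is well defined with probability tending to one.

$(\mathcal K)$ The kernel vanishes outside $[0,1]$, and $0<c_1\le K\le c_2<\infty$ on $[0,1]$.

$(\mathcal C_2)$ The function $\bar F(\cdot|\mathbf x)$ is continuous. There are $\gamma\in(0,1)$, $\rho\le0$ and a function $A$ tending to $0$ at infinity such that, as $t\to\infty$ and locally uniformly in $y>0$,

$$\frac{\bar F(ty|\mathbf x)}{\bar F(t|\mathbf x)}=y^{-1/\gamma}\left\{1+A\big(1/\bar F(t|\mathbf x)\big)\left[\frac{y^{\rho/\gamma}-1}{\gamma\rho}+o(1)\right]\right\}.$$

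$(\mathcal S)$ One has $k_n\to\infty$, $\sqrt{k_n}A(1/p_n)\to\lambda\in\mathbb R$ and, for every $c>0$,

$$\sqrt{k_n}\,\log(1/p_n)\sup_{y\ge cq_n,\ d(\mathbf x,\mathbf x')\le h_n}\frac1{\log y}\left|\log\frac{\bar F(y|\mathbf x')}{\bar F(y|\mathbf x)}\right|\to0.$$

Expressions with $\rho=0$ are read as limits. These are the usual kernel, second-order and bias conditions of Girard et al. (2022a), except that $c$ is arbitrary. When $\gamma\in\{\gamma_\star,1/2\}$ we shall also use a condition on the hazard rate.

$(\mathcal H)$ For every $c>0$ and large $n$, the functions $\bar F(\cdot|\mathbf x')$ with $d(\mathbf x,\mathbf x')\le h_n$ are continuously differentiable on $[cq_n,\infty)$, and

$$\sup_{y\ge cq_n,\ d(\mathbf x,\mathbf x')\le h_n}\left|\frac{y\bar F'(y|\mathbf x')}{\bar F(y|\mathbf x')}+\frac1\gamma\right|=O(k_n^{-1/2}).$$

**Example 1.** Consider the Burr model $\bar F(y|\mathbf x')=(1+y^{-\rho/\gamma(\mathbf x')})^{1/\rho}$, with $\rho<0$ and a Lipschitz function $\gamma(\cdot)$. The suprema in $(\mathcal S)$ and $(\mathcal H)$ are $O(h_n)$ and $O(h_n+p_n^{-\rho})$, respectively, when $h_n\log p_n\to0$. Both conditions therefore hold if $k_n\to\infty$, $\sqrt{k_n}\,p_n^{-\rho}$ converges and $\sqrt{k_n}\,h_n\log p_n\to0$. No additional undersmoothing is needed for $(\mathcal H)$.

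For an exact Pareto tail, the population version of $T_n$ is

$$T(g)=\big\{1+(g^{-1}-1)^{g/\gamma}\big\}^{-1},\qquad0<g<1.$$

The change of variable $u=\varphi(g):=\log(g^{-1}-1)$ conjugates $T$ to

$$f(u)=\frac{u}{\gamma(1+e^u)}.\tag{2.2}$$

This map belongs to a family introduced in population biology by Pennycuick et al. (1968). The fixed points of $T$ are $1/2$ and $\gamma$. Writing $\ell=\varphi(\gamma)$, we have

$$T'(1/2)=\frac1{2\gamma},\qquad T'(\gamma)=\theta(\gamma)=\theta:=1-(1-\gamma)\ell.$$

The multiplier $\theta$ increases from $-\infty$ to $1$ on $(0,1/2]$, equals $-1$ at $\gamma_\star$, and exceeds $1$ on $(1/2,1)$.

Finally, let $W$ be a continuous Gaussian process on $\mathbb R$ with independent increments, $W(0)=0$, and

$$\mathbb E\,W(t)=b(t):=\lambda\,\frac{e^{-\rho t}-1}{\gamma\rho},\qquad\operatorname{Var}\{W(t)-W(s)\}=|e^{-t}-e^{-s}|.$$

Define

$$\Gamma_0=\frac\gamma{\log J!}\sum_{j=1}^JW(-\log j),\qquad\Gamma_\infty=-\gamma\,\frac{W(\ell)}\ell,$$

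with $\Gamma_\infty=0$ when $\gamma=1/2$. At least one of $-\log2$ and $-\log3$ differs from $\ell$, so the Gaussian variable $\Gamma_0-\Gamma_\infty$ is nondegenerate.

## 3 Iterated estimation in the stable range

**Theorem 1.** *Assume $(\mathcal K)$, $(\mathcal C_2)$ and $(\mathcal S)$.*

*i) Jointly for any finite set of integers $m\ge0$,*

$$\sqrt{k_n}(\hat\gamma_m-\gamma)\xrightarrow{d}\theta^m\Gamma_0+(1-\theta^m)\Gamma_\infty.$$

*ii) If $\gamma_\star<\gamma<1/2$ and $m_n\to\infty$, then $\sqrt{k_n}(\hat\gamma_{m_n}-\gamma)\xrightarrow{d}\Gamma_\infty$. If moreover $m_n/\log k_n\to\infty$, the same holds with $T_n^{m_n}(g)$ in place of $\hat\gamma_{m_n}$, for any fixed $g\in(0,1/2)$.*

The cases $m=0$ and $m=1$ of part i) correspond to Theorems 4 and 6 of Girard et al. (2022a). For $\gamma<1/2$, the variables $\Gamma_0$ and $\Gamma_\infty$ depend on $W$ over opposite half-lines and are independent. The asymptotic variance of $\hat\gamma_m$ is then $\gamma^2v_m$, where

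$$v_m=\theta^{2m}v_0+(1-\theta^m)^2v_\infty,\qquad v_0=\frac{J(J-1)(2J-1)}{6(\log J!)^2},\qquad v_\infty=v_\infty(\gamma)=\frac{1-e^{-\ell}}{\ell^2}.$$

All the $v_m$ are at least $v_{\rm opt}=(v_0^{-1}+v_\infty^{-1})^{-1}$. By part i) and Slutsky's lemma, this bound is attained for every $\gamma<1/2$ by a single reweighted step:

$$\hat\gamma_0+\frac{v_0}{v_0+v_\infty(\hat\gamma_0)}\cdot\frac{\hat\gamma_1-\hat\gamma_0}{1-\theta(\hat\gamma_0)}.$$

For the customary choice $J=9$, where $v_0\approx1.245$, the formulas give the following values.

| $\gamma$ | $\theta$ | $v_1$ | $v_2$ | $v_\infty$ | $v_{\rm opt}$ |
|---|---|---|---|---|---|
| 0.10 | −0.98 | 1.91 | 1.14 | 0.18 | 0.16 |
| 0.15 | −0.47 | 0.88 | 0.23 | 0.27 | 0.22 |
| 0.25 | 0.18 | 0.41 | 0.52 | 0.55 | 0.38 |
| 0.40 | 0.76 | 0.83 | 0.78 | 2.03 | 0.77 |

Iteration can thus divide the variance of $\hat\gamma_1$ by ten, but it is harmful near $1/2$. These comparisons concern variance only, and the gain over the pilot comes from using observations below $q_n$. Indeed $1/v_\infty<e^\ell-1$, so $v_{\rm opt}>e^{-\ell}$ for $J=9$. The value $e^{-\ell}$ is the variance factor of a Hill estimator based on $e^\ell k_n$ observations.

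## 4 Iterated estimation at the critical values

When $|\theta|=1$, Theorem 1 i) says that a fixed number of steps does not change the size of the error $\Gamma_0-\Gamma_\infty$. The roughness of $T_n$ takes over after about $k_n^{1/4}$ steps.

Let $R$ be independent of $W$, with density

$$r\mapsto\frac{\mathbb 1_{\{0<r<1\}}}{2\pi\sqrt{r(1-r)}}+\frac{\mathbb 1_{\{r>1\}}}{2\pi r\sqrt{r-1}}.$$

In other words, $R$ is an arcsine variable or its reciprocal, with equal probabilities.

**Theorem 2.** *Assume $(\mathcal K)$, $(\mathcal C_2)$, $(\mathcal S)$ and $(\mathcal H)$, and let $m_n/k_n^{1/4}\to\infty$.*

*i) If $\gamma=1/2$, then $\sqrt{k_n}(\hat\gamma_{m_n}-\gamma)\xrightarrow{d}R\,\Gamma_0$.*

*ii) If $\gamma=\gamma_\star$, then*

$$\sqrt{k_n}\big(\hat\gamma_{2m_n}-\gamma,\ \hat\gamma_{2m_n+1}-\gamma\big)\xrightarrow{d}\big(\Gamma_\infty+R(\Gamma_0-\Gamma_\infty),\ \Gamma_\infty-R(\Gamma_0-\Gamma_\infty)\big).$$

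There is no upper restriction on $m_n$. Since $\mathbb P(R>r)\sim1/(\pi\sqrt r)$, these limits have no mean.

At $\gamma=1/2$, consistency is due to the sampling noise. The population iteration sends every starting value above $1/2$ to $1$, whereas the empirical iteration is stopped at a zero of a Brownian motion.

In the stable range, the starting value is eventually forgotten. At the critical values it determines the rate. For a standard Brownian motion $\beta$, let $\zeta_\nu=\sup\{s>0:\beta(s)=s^\nu\}$.

**Theorem 3.** *Assume $(\mathcal K)$, $(\mathcal C_2)$, $(\mathcal S)$ and $(\mathcal H)$, and fix $g\in(0,1/2)$.*

*i) If $\gamma=1/2$ and $m_n/k_n^{1/3}\to\infty$, then*

$$k_n^{1/3}\{1/2-T_n^{m_n}(g)\}\xrightarrow{d}2^{-4/3}\zeta_2.$$

*ii) Let $\gamma=\gamma_\star$, and suppose that $T^m(g)\ne\gamma$ for all $m\ge0$, which excludes countably many $g$. If $m_n/k_n^{2/5}\to\infty$, then*

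$$k_n^{1/5}\,|T_n^{m_n}(g)-\gamma|\xrightarrow{d}\gamma(1-\gamma)\left\{\frac{2\gamma}{(1-\gamma)(\gamma+1/3)^2}\right\}^{1/5}\zeta_3.$$

The exponents $1/3$ and $1/5$ agree with a formal evaluation of the error bound of Ho et al. (2020) for slow, stable operators. Theorem 3 shows that they are exact here and identifies the limits. Theorem 2 shows that starting from the pilot avoids these slower rates, however long the iteration runs.

## 5 Iterated estimation in the unstable ranges

Suppose that $|\theta|>1$. By Koenigs' linearization theorem (Milnor, 2006, Theorem 8.2), there is a unique analytic function $\Psi$ near $0$ such that

$$\Psi(0)=\gamma,\qquad\Psi'(0)=1,\qquad\Psi(\theta z)=T(\Psi(z)).$$

The last identity extends $\Psi$ to a real-analytic map from $\mathbb R$ to $(0,1)$. We call a cycle $\{g_1,\dots,g_P\}$ of $T$ *attracting* if $|(T^P)'(g_1)|<1$.

**Theorem 4.** *Assume $(\mathcal K)$, $(\mathcal C_2)$ and $(\mathcal S)$, with $\gamma<\gamma_\star$ or $\gamma>1/2$.*

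*i) One has $\max_{m\le m_n}|\hat\gamma_m-\gamma|\xrightarrow{\mathbb P}0$ if and only if $|\theta|^{m_n}=o(\sqrt{k_n})$. If $\theta^{m_n}/\sqrt{k_n}\to c\in\mathbb R\setminus\{0\}$ along a subsequence, then along that subsequence*

$$\hat\gamma_{m_n}\xrightarrow{d}\Psi\big(c(\Gamma_0-\Gamma_\infty)\big).$$

*ii) If $\gamma>1/2$ and $\theta^{m_n}/\sqrt{k_n}\to\infty$, then $\hat\gamma_{m_n}\xrightarrow{d}\frac12+\frac12\mathbb 1_{\{\Gamma_0>\Gamma_\infty\}}$.*

*iii) If $\gamma<\gamma_\star$, the map $T$ has an attracting cycle $\mathcal O\subset(0,1/2)$, and $|\theta|^{m_n}/\sqrt{k_n}\to\infty$, then $\sup_{m\ge m_n}\operatorname{dist}(\hat\gamma_m,\mathcal O)\xrightarrow{\mathbb P}0$.*

When $\lambda=0$, the limit in ii) is a fair choice between $1/2$ and $1$, whatever the value of $\gamma\in(1/2,1)$. Limits of the type in i) are known for Markov population processes leaving an unstable equilibrium; see Chigansky et al. (2018). In our setting the same noise is reused at every step.

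**Example 2.** The map $f$ has negative Schwarzian derivative on $(0,\infty)$, see (A.2). The period doubling at $\gamma_\star$ is therefore supercritical, and part iii) applies with a 2-cycle for $\gamma$ slightly below $\gamma_\star$.

Smaller values of $\gamma$ give chaotic maps. The maximum of $f$ is at the root $u_c\approx1.2785$ of $(u-1)e^u=1$, and $f(u_c)=(u_c-1)/\gamma$. For $\gamma\le1/30$, the bounds $f(u)\le ue^{-u}/\gamma$ and $f(u)\le u/(2\gamma)$ give $f^2(u_c)<u_c$ and

$$f^3(u_c)\le\frac{(u_c-1)e^{-(u_c-1)/\gamma}}{2\gamma^3}<1<u_c.$$

The preimage $a\in(0,u_c)$ of $u_c$ thus satisfies $f^3(a)<a<f(a)<f^2(a)$. By Li and Yorke (1975), $T$ has cycles of every period and is chaotic in their sense.

The three regimes combine into the following criterion.

**Corollary 1.** *Assume $(\mathcal K)$, $(\mathcal C_2)$ and $(\mathcal S)$, and also $(\mathcal H)$ if $\gamma=1/2$. Then*

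$$\sup_{m\ge0}|\hat\gamma_m-\gamma|\xrightarrow{\mathbb P}0\quad\Longleftrightarrow\quad\gamma_\star\le\gamma\le1/2.$$

## 6 Tail index estimation by averaging

Equation (2.2) can be written as $\varphi(T(g))/\varphi(g)=g/\gamma$. Along an orbit, the product of these ratios telescopes. Hence, for $\gamma<1/2$, every orbit of $T$ in $(0,1/2)$ has long-run geometric mean exactly $\gamma$, even if it is chaotic. This is the time-averaging principle for Lotka–Volterra systems (see Hofbauer et al., 1987). It suggests the estimator

$$\bar\gamma_m=(\hat\gamma_0\hat\gamma_1\cdots\hat\gamma_{m-1})^{1/m}.$$

**Theorem 5.** *Assume $(\mathcal K)$, $(\mathcal C_2)$ and $(\mathcal S)$, with $\gamma<1/2$, and let $m_n/\sqrt{k_n}\to\infty$. Then*

$$\sqrt{k_n}(\bar\gamma_{m_n}-\gamma)=O_{\mathbb P}(1).$$

*If $\gamma_\star\le\gamma<1/2$, this sequence converges in distribution to $\Gamma_\infty$. If $\gamma<\gamma_\star$ and $T$ has an attracting cycle $\{g_1,\dots,g_P\}\subset(0,1/2)$, it converges in distribution to the Gaussian variable*

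$$-\frac\gamma P\sum_{i=1}^P\frac{W(\varphi(g_i))}{\varphi(g_i)}.$$

For $\gamma<\gamma_\star$ without an attracting cycle, we obtain the rate but leave the limit distribution open.

These results carry over to extreme expectiles. Under its own assumptions, Theorem 3 of Girard et al. (2022a) shows that their quantile-based extrapolated expectile estimator inherits any nondegenerate limit, at rate $\sqrt{k_n}$, of the tail index estimator used in it. This includes the arcsine mixtures of Theorem 2.

## A Appendix: proofs

Section A.1 studies the population map and the empirical process, and Section A.2 proves the theorems. We write $k=k_n$ and $p=p_n$, and abbreviate van der Vaart and Wellner (1996) as VW. Convergence of processes is uniform on compact sets. Define

$$L_n(t)=\log\big\{\hat{\bar F}_n(e^{-\gamma t}\hat q_n(\alpha_n))/p\big\},\qquad W_n(t)=\sqrt k\,\{L_n(t)-t\}.$$

On the event $\hat q_n(\alpha_n)>0$, the function $L_n$ is nondecreasing, and $L_n(0)\le0<L_n(t)$ for $t>0$. Since $(g^{-1}-1)^{-g}=e^{-\gamma f(\varphi(g))}$, we have the exact identity

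$$f_n:=\varphi\circ T_n\circ\varphi^{-1}=L_n\circ f=f+k^{-1/2}\,W_n\circ f.\tag{A.1}$$

Note that $f$ increases on $(-\infty,u_c]$ and decreases on $[u_c,\infty)$, with $u_c$ as in Example 2. For $\gamma\le\gamma_\star$ one has $\ell>2>u_c$.

### A.1 Preliminary results

Part ii) of the first lemma is known (see Cull, 2007). We include a short proof.

**Lemma 1.** *Let $\gamma<1/2$.*

*i) Every compact subset of $(0,\infty)$ lies in an interval $[a,a']\subset(0,\infty)$ that $f$ maps into $(a,a')$.*

*ii) If $\gamma\ge\gamma_\star$, then $f^m(u)\to\ell$ for every $u>0$.*

*iii) If $\gamma=\gamma_\star$, then $f^2(\ell+y)=\ell+y-(\gamma+1/3)y^3+O(y^4)$.*

*iv) If $\gamma<\gamma_\star$, an attracting cycle of $f$ in $(0,\infty)$ attracts Lebesgue-almost every $u>0$.*

*Proof.* i) Take $a'>\max f$ large, and then $a<\min(\ell,f(a'))$ small. The claim follows from unimodality and from $f(u)>u$ on $(0,\ell)$.

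ii) Suppose that $0<u<u'$ form a 2-cycle, and let $s=\log(u'/u)$. Then $1+e^u=e^{-s}/\gamma$ and $1+e^{u'}=e^s/\gamma$. Hence $\chi(s)-\chi(-s)=s$, where $\chi(t)=\log\log(e^t/\gamma-1)$ for $t>\log(2\gamma)$. Now

$$\chi'(t)=\frac1{1-\gamma e^{-t}}\cdot\frac1{\log(e^t/\gamma-1)}$$

is a product of positive, decreasing, strictly convex functions, and so is strictly convex. Therefore

$$\chi(s)-\chi(-s)>2s\chi'(0)=\frac{2s}{1-\theta}\ge s,$$

a contradiction. By Coppel (1955), every orbit of a continuous self-map of a compact interval without 2-cycles converges to a fixed point. It remains to apply i).

iii) The Schwarzian derivative $Sf=f'''/f'-\frac32(f''/f')^2$ is unchanged if $f$ is replaced by $1/(\gamma f)=(1+e^u)/u$. This gives

$$Sf(u)=-\frac{e^u\big[\{1+(u-2)^2/2\}e^u+u+3\big]}{\{(u-1)e^u-1\}^2}<0\qquad(u>0,\ u\ne u_c).\tag{A.2}$$

At a fixed point with multiplier $-1$, Taylor's formula gives $f^2(\ell+y)=\ell+y+\frac13Sf(\ell)y^3+O(y^4)$. At $\gamma_\star$ we have $\ell=2/(1-\gamma)$ and $e^\ell=2/(\ell-2)$. Thus $-Sf(\ell)=4-6/\ell=1+3\gamma$.

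iv) The point $u_c$ has iterated preimages decreasing to $0$. Choose one, $a$, with $a\le f^2(u_c)$. The interval $I=[a,f(u_c)]$ is invariant, and every positive orbit enters it. We use two results from de Melo and van Strien (1993).

- Singer's theorem (Theorem II.6.1): under a negative Schwarzian derivative, each cycle whose multiplier has modulus at most $1$ attracts a critical point or an endpoint of the interval.
- Mañé's theorem (Theorems III.5.1 and III.2.6): for a $C^2$ interval map, a compact forward-invariant set is Lebesgue-null if it contains no critical point and all its cycles have multipliers of modulus greater than $1$.

By our choice of endpoints, a cycle covered by the first result attracts $u_c$, so the given cycle is the only such cycle. The second result then applies to the set of points of $I$ that it does not attract. Finally, preimages of null sets under the nonconstant analytic maps $f^m$ are null. $\square$

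**Lemma 2.** *Under $(\mathcal K)$, $(\mathcal C_2)$ and $(\mathcal S)$, $\big(W_n,\sqrt k(\hat\gamma_0-\gamma)\big)\xrightarrow{d}(W,\Gamma_0)$.*

*Proof.* Since $\log q_n\sim\gamma\log(1/p)$, the assumptions give

$$\pi_n(t,\mathbf x'):=\bar F(q_ne^{-\gamma t}|\mathbf x')/p=e^t\big[1+k^{-1/2}\{b(t)+o(1)\}\big],\tag{A.3}$$

uniformly for bounded $t$ and $d(\mathbf x,\mathbf x')\le h_n$. Put

$$\xi_i(t)=\frac{K_i\mathbb 1_{\{Y_i>q_ne^{-\gamma t}\}}}{\sqrt{p\mu_2}},\qquad G_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\{\xi_i(t)-\mathbb E\xi_i(t)\},\qquad M_n(t)=\frac{\mathbb E[K_1\pi_n(t,\mathbf X_1)]}{\mu_1}.$$

By (A.3), $\mathbb E[\xi_1(s)\xi_1(t)]\to e^{s\wedge t}$ and $\mathbb E\xi_1(t)=O(\sqrt p)$, locally uniformly. Since $\mu_2\ge c_1\mu_1$, we have $|\xi_1|\le(c_2/c_1)\sqrt{n/k}$, which gives the Lindeberg condition. The functions $\xi_1(t)$ increase with $t$, so they form a VC-subgraph class whose index does not depend on $n$. Theorem 2.11.22 of VW yields $G_n\xrightarrow{d}G$, where $G(t)=\beta(e^t)$ for a standard Brownian motion $\beta$.

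Let $E_n(t)=e^{-t}G_n(t)+\sqrt k\{e^{-t}M_n(t)-1\}$ and $D_n=\sum_iK_i/(n\mu_1)$. Then

$$U_n(t):=\sqrt k\Big\{\log\frac{\hat{\bar F}_n(q_ne^{-\gamma t})}p-t\Big\}=\sqrt k\log\{1+k^{-1/2}E_n(t)\}-\sqrt k\log D_n.\tag{A.4}$$

As $\mathbb ED_n=1$ and $\operatorname{Var}D_n\le p/k$, the last term is $o_{\mathbb P}(1)$. Hence $U_n\xrightarrow{d}U$, where $U(t)=e^{-t}G(t)+b(t)$.

Write $\hat q_n(1-p/j)=q_ne^{-\gamma t_{n,j}}$. Then $t\le t_{n,j}$ if and only if $t+k^{-1/2}U_n(t)\le-\log j$. Asymptotic equicontinuity of $U_n$ gives

$$t_{n,j}=-\log j-k^{-1/2}\{U_n(-\log j)+o_{\mathbb P}(1)\}.$$

Finally,

$$W_n(t)=U_n(t+t_{n,1})+\sqrt k\,t_{n,1},\qquad\hat\gamma_0=\frac\gamma{\log J!}\sum_{j=1}^J(t_{n,1}-t_{n,j}).$$

The claim follows with $W=U-U(0)$, which has the required law by Brownian time inversion. $\square$

The next lemma uses the rescaling and peeling arguments of Kim and Pollard (1990).

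**Lemma 3.** *Assume in addition $(\mathcal H)$. Let $\delta\in\{k^{-1/2},k^{-1/3},k^{-1/5}\}$ and*

$$B_n(s)=\delta^{-1/2}\{W_n(\ell+\delta s)-W_n(\ell)\}.$$

*Jointly with the convergence in Lemma 2, $B_n\xrightarrow{d}B$, where $B$ is a two-sided Brownian motion with variance $e^{-\ell}$ per unit time, independent of $W$. Moreover,*

$$C_n:=\sup_{|s|\le1/\delta}\frac{|B_n(s)|}{1+|s|}=O_{\mathbb P}(1).$$

*Proof.* By $(\mathcal H)$, $\partial_t\pi_n=\pi_n\{1+O(k^{-1/2})\}$, with the same uniformity as in (A.3). Thus, uniformly for bounded $s$ and $t$,

$$M_n'(t)-M_n(t)=O(k^{-1/2}),\qquad\mathbb E\{\xi_1(t)-\xi_1(s)\}^2=|e^t-e^s|\{1+o(1)\}.\tag{A.5}$$

Let $G_n^\circ(s)=\delta^{-1/2}\{G_n(\ell+\delta s)-G_n(\ell)\}$. By (A.5), its covariance tends to that of a two-sided Brownian motion with variance $e^\ell$ per unit time. Its covariance with $G_n(t)$ is $O(\sqrt\delta)$, because

$$\xi_1(t)\,|\xi_1(t')-\xi_1(t'')|\le\{\xi_1(t')-\xi_1(t'')\}^2.$$

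The underlying class is again monotone, and its envelope is $O(\sqrt{n/(k\delta)})=o(\sqrt n)$. By Theorem 2.11.22 of VW, $G_n$ and $G_n^\circ$ converge jointly, with independent limits.

The maximal inequality for VC classes (VW, Theorem 2.14.1) and (A.5) give $\mathbb E\sup_{|s|\le a}|G_n^\circ(s)|\le C\sqrt a$ for $a\le2/\delta$. Summing over dyadic blocks, we get

$$\sup_{|s|\le2/\delta}\frac{|G_n^\circ(s)|}{1+|s|}=O_{\mathbb P}(1).$$

Define $U_n^\circ$ from $U_n$ in the same way as $G_n^\circ$ from $G_n$. By (A.5), the deterministic part of $E_n$ has a locally bounded derivative, uniformly in $n$. The mean value theorem applied to (A.4) therefore gives

$$U_n^\circ(s)=\{e^{-\ell}+o_{\mathbb P}(1)\}G_n^\circ(s)+O_{\mathbb P}(\sqrt\delta\,|s|),\qquad\text{uniformly for }|s|\le2/\delta.$$

So $U_n^\circ$ obeys the same linear bound. It converges to a two-sided Brownian motion $B^\circ$ with variance $e^{-\ell}$ per unit time, independent of $U$.

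Now $B_n(s)=U_n^\circ(s+a_n)-U_n^\circ(a_n)$, where $a_n=t_{n,1}/\delta$. Jointly with the above, $a_n$ converges to $a=-U(0)$ if $\delta=k^{-1/2}$, and to $a=0$ otherwise. Given $U$, the process $B^\circ(\cdot+a)-B^\circ(a)$ has the law of $B^\circ$. Both claims follow. $\square$

**Lemma 4.** *Let $\varepsilon_n\to0$ be positive, and let $\phi_n$ be nondecreasing on each fixed compact interval for large $n$. Suppose that $\{\phi_n(s)-s\}/\varepsilon_n\to H(s)$ locally uniformly, with $H$ continuous. Let $s_n\to s_0$, where $H(s_0)\ne0$. Let $z$ be the first zero of $H$ met from $s_0$ in the direction of the sign of $H(s_0)$. Assume that $z$ exists and is not a local extremum of $H$.*

*Then $\sup_m|\phi_n^m(s_n)|=O(1)$, and $\phi_n^{m_n}(s_n)\to z$ whenever $m_n\varepsilon_n\to\infty$.*

*Proof.* By symmetry, take $H(s_0)>0$. For small $\eta>0$ there is $z'\in(z,z+\eta)$ with $H(z')<0$. For large $n$ we have $\phi_n(s_n)>s_n$ and $\phi_n(z')<z'$. By monotonicity, the orbit is nondecreasing and stays in $[s_n,z']$. On $[s_n,z-\eta]$ its steps are at least a positive constant times $\varepsilon_n$. It therefore exceeds $z-\eta$ after $O(1/\varepsilon_n)$ steps. $\square$

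### A.2 Proofs of main results

It suffices to show that every subsequence has a further subsequence along which the claim holds. By the almost sure representation theorem (VW, Theorem 1.10.4), we may thus assume that the convergences in Lemmas 2 and 3, when these apply, hold almost surely, and that $C_n$ is almost surely bounded. We argue along a fixed sample path. Constants may depend on the path, but not on $n$ or $m$.

By (A.1), locally uniformly on $(0,1)$,

$$Z_n:=\sqrt k\,(T_n-T)\to Z:=-T(1-T)\cdot(W\circ f\circ\varphi),\qquad\text{with }Z(\gamma)=(1-\theta)\Gamma_\infty.\tag{A.6}$$

In particular, $T_n^m\to T^m$ locally uniformly for each fixed $m$. This gives a *trapping property*: if $T^P$ maps a compact interval $I\subset(0,1)$ into its interior, then $T_n^P(I)\subset I$ for large $n$.

**Proof of Theorem 1.** Let $(g_m)$ be an orbit of $T_n$ and put $y_m=\sqrt k(g_m-\gamma)$. By (A.6),

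$$y_{m+1}=\sqrt k\{T(g_m)-\gamma\}+Z_n(g_m)=\theta y_m+(1-\theta)\Gamma_\infty+o(1),\tag{A.7}$$

where the second equality holds uniformly for bounded $y_m$. Part i) follows by induction.

For ii), choose a compact interval $I$ centered at $\gamma$ on which $|T'|\le\bar\theta<1$. It is invariant under $T_n$ for large $n$. For orbits started in $I$, the first equality in (A.7) gives

$$|y_m|\le\bar\theta^m|y_0|+C/(1-\bar\theta).\tag{A.8}$$

If $y_0$ is bounded, (A.7) therefore holds for all $m$, and $y_m=\Gamma_\infty+\theta^m(y_0-\Gamma_\infty)+o(1)$ uniformly in $m$. This proves the claim for the pilot.

By Lemma 1 ii), an orbit started at a fixed $g\in(0,1/2)$ enters $I$ within a bounded number of steps. By (A.8), $y_m$ is bounded after $O(\log k)$ further steps. The preceding argument then applies. $\square$

**Local form of the iteration at the critical values.** Theorems 2 and 3 rest on a common expansion. Set

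$$(\tilde f,\tilde f_n,\nu,\kappa)=\begin{cases}(f,\ f_n,\ 2,\ 1/2)&\text{if }\gamma=1/2,\\(f^2,\ f_n^2,\ 3,\ \gamma+1/3)&\text{if }\gamma=\gamma_\star.\end{cases}$$

Then $\tilde f(\ell+y)=\ell+y-\kappa y^\nu+O(|y|^{\nu+1})$. This follows from $f(u)=u\{1-\tanh(u/2)\}$ in the first case and from Lemma 1 iii) in the second.

By (A.1), $f_n$ is nondecreasing near $\ell$ in the first case and nonincreasing near $\ell$ in the second. Hence, for a small fixed $r>0$ and large $n$, $\tilde f_n$ is nondecreasing on $[\ell-r,\ell+r]$. With $\delta$ as in Lemma 3, put

$$\varepsilon=(k\delta)^{-1/2},\qquad\phi_n(s)=\frac{\tilde f_n(\ell+\delta s)-\ell}\delta,\qquad H_n(s)=\frac{\phi_n(s)-s}\varepsilon.$$

We claim that, uniformly for $|s|\le r/\delta$,

$$H_n(s)=B_n(s'')-B_n(s')-\kappa\,(k\delta^{2\nu-1})^{1/2}s^\nu\{1+O(\delta|s|)\}+o(1+|s|),\tag{A.9}$$

where $s'$ and $s''$ are defined below in each case.

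Suppose first that $\gamma=1/2$, so that $\ell=0$. Take $s'=0$ and $s''=f(\delta s)/\delta$. By (A.1), it suffices to check that $W_n(0)=o(\sqrt\delta)$. From $L_n(0)\le0<L_n(1/k)$ we obtain

$$0\ge W_n(0)=W_n(1/k)-\sqrt\delta\,B_n\big(1/(k\delta)\big)>-k^{-1/2}-o(\sqrt\delta),$$

as required.

Suppose now that $\gamma=\gamma_\star$. Let $u=\ell+\delta s$, $w'=f(u)$ and $w''=f(f_n(u))$. Take $s'=(w'-\ell)/\delta$ and $s''=(w''-\ell)/\delta$. Since $f_n(u)=w'+k^{-1/2}W_n(w')$ and $f'(w')=-1+O(\delta|s|)$,

$$w''=f^2(u)-k^{-1/2}W_n(w')+O(k^{-1/2}\delta|s|+k^{-1}).\tag{A.10}$$

Insert this in $f_n^2(u)=w''+k^{-1/2}W_n(w'')$, subtract $u$, and divide by $\delta\varepsilon=\sqrt{\delta/k}$. This gives (A.9), with a remainder $O(\sqrt\delta|s|+\varepsilon)$. For a single step we also have, uniformly for bounded $s$,

$$\{f_n(\ell+\delta s)-\ell\}/\delta=-s+W(\ell)/(\delta\sqrt k)+o(1).\tag{A.11}$$

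Lastly, we record a fact needed for Lemma 4. Let $H$ be a nondegenerate Brownian motion on $[0,\infty)$ plus a continuous deterministic drift. Then, almost surely, no positive zero of $H$ is a local extremum. Indeed, for rationals $0<a<a'$, both the maximum and the minimum of $H$ on $[a,a']$ equal $H(a)$ plus a variable independent of $H(a)$. They are therefore almost surely nonzero.

**Proof of Theorem 2.** Take $\delta=k^{-1/2}$, so that $\varepsilon=k^{-1/4}$ and $k\delta^{2\nu-1}\to0$. The rescaled starting point $\{\varphi(\hat\gamma_0)-\ell\}/\delta$ tends to $s_0=-\Gamma_0/\{\gamma(1-\gamma)\}$.

Let $s_c=-\Gamma_\infty/\{\gamma(1-\gamma)\}$. This equals $0$ if $\gamma=1/2$ and $W(\ell)/2$ if $\gamma=\gamma_\star$, and $s_0\ne s_c$ almost surely. By (A.9) and (A.10), $H_n\to H$ locally uniformly, where

$$H(s_c+y)=\begin{cases}B(y)&\text{if }\gamma=1/2,\\B(-s_c+y)-B(-s_c-y)&\text{if }\gamma=\gamma_\star.\end{cases}$$

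Recall that $B$ is independent of $W$. Conditionally on $W$, the process

$$y\mapsto\operatorname{sgn}(s_0-s_c)\,H\big(s_c+y(s_0-s_c)\big),\qquad y\ge0,$$

is thus a positive multiple of a standard Brownian motion $\beta$. The zero in Lemma 4 is $z=s_c+R(s_0-s_c)$, where

$$R=\begin{cases}\sup\{y<1:\beta(y)=0\}&\text{if }\beta(1)<0,\\\inf\{y>1:\beta(y)=0\}&\text{if }\beta(1)>0.\end{cases}$$

By Lévy's arcsine law, the last zero before $1$ has the arcsine distribution. By time inversion, so does the reciprocal of the first zero after $1$. By symmetry, the sign of $\beta(1)$ is independent of the zero set. Hence $R$ has the stated law and is independent of $W$.

Since $0<R<\infty$, the point $z$ is almost surely not a local extremum of $H$. Lemma 4 shows that the rescaled orbit under $\tilde f_n$ is bounded, and that it tends to $z$ when the number of steps is large compared with $k^{1/4}$. If $\gamma=\gamma_\star$, (A.11) shows that the odd iterates tend to $2s_c-z$. Multiplying by $(\varphi^{-1})'(\ell)=-\gamma(1-\gamma)$ completes the proof. $\square$

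**Proof of Theorem 3.** Take $\delta=k^{-1/(2\nu-1)}$. Then $\varepsilon=k^{-1/3}$ in case i) and $\varepsilon=k^{-2/5}$ in case ii). By (A.9) and (A.10), $H_n\to H$ locally uniformly, where

$$H(s)=B(s)-s^2/2\quad\text{in case i)},\qquad H(s)=B(s)-B(-s)-\kappa s^3\quad\text{in case ii)}.$$

For $r$ small enough, $|s'|$ and $|s''|$ are at most $2|s|+O(1)$ on $|s|\le r/\delta$. Then (A.9) and the boundedness of $C_n$ give

$$|H_n(s)+\kappa s^\nu|\le\kappa s^\nu/4+C(1+s),\qquad0\le s\le r/\delta.$$

Hence there is $M\ge1$ such that, for large $n$,

$$H_n(s)\le-\kappa s^\nu/2\qquad\text{for }M\le s\le r/\delta.\tag{A.12}$$

In particular, $H<0$ on $[M,\infty)$.

There is a fixed $j$ with $f^j(\varphi(g))\in(\ell,\ell+r)$. In case i), this holds because $0<f(u)<u$ for $u>0$. In case ii), the population orbit tends to $\ell$ by Lemma 1 ii) without hitting it, so it eventually alternates between the two sides. For large $n$, we then also have $f_n^j(\varphi(g))\in(\ell,\ell+r)$, at a distance from $\ell$ bounded away from zero.

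Follow the rescaled orbit under $\phi_n$ from that point. By (A.12), it decreases while it is at least $M$. It spends at most $1+2(2^iM)^{1-\nu}/(\kappa\varepsilon)$ steps in $[2^iM,2^{i+1}M)$, so it falls below $M$ after $O(\log k+1/\varepsilon)=O(1/\varepsilon)$ steps. By monotonicity, its first value below $M$ is at least $\phi_n(M)=M+O(\varepsilon)$.

Now apply Lemma 4 with $s_0=M$. The point $z$ is the largest zero of $H$. It is positive by the law of the iterated logarithm at $0$, and is thus almost surely not a local extremum. So the rescaled orbit tends to $z$. In case ii), (A.11) shows that the iterates of the other parity tend to $-z$.

By Brownian scaling, $z$ has the law of $2^{2/3}\zeta_2$ in case i), and of $(2e^{-\ell}/\kappa^2)^{1/5}\zeta_3$ in case ii). Since $e^{-\ell}=\gamma/(1-\gamma)$, multiplying by $\gamma(1-\gamma)$ gives the stated limits. $\square$

**Proof of Theorem 4.** i) Choose $\eta>0$ such that $\Psi'\ge1/2$ on $[-2|\theta|\eta,2|\theta|\eta]$. Write $\hat\gamma_0=\Psi(y_0/\sqrt k)$, where $y_0\to\Gamma_0$.

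Suppose that $\hat\gamma_m=\Psi(y_m/\sqrt k)$ with $|y_m|\le\eta\sqrt k$. Then

$$\hat\gamma_{m+1}=\Psi(\theta y_m/\sqrt k)+k^{-1/2}Z_n(\hat\gamma_m)=\Psi(y_{m+1}/\sqrt k),\qquad y_{m+1}=\theta y_m+e_m,$$

where $|e_m|\le2|Z_n(\hat\gamma_m)|=O(1)$. For each fixed $m$, (A.6) gives $e_m\to(1-\theta)\Gamma_\infty$. By dominated convergence, uniformly over the $m$ reached by this recursion,

$$\theta^{-m}y_m=y_0+\sum_{j<m}\theta^{-j-1}e_j=\Gamma_0-(1-\theta^{-m})\Gamma_\infty+o(1).\tag{A.13}$$

In particular $|y_m|\le C|\theta|^m$, so the recursion continues at least while $C|\theta|^m\le\eta\sqrt k$. This proves uniform consistency up to $m_n$ when $|\theta|^{m_n}=o(\sqrt k)$.

Suppose that $\theta^{m_n}/\sqrt k\to c\ne0$, and fix $j$ with $C|c||\theta|^{-j}<\eta$. By (A.13), $\hat\gamma_{m_n-j}\to\Psi(c\theta^{-j}(\Gamma_0-\Gamma_\infty))$. Since $T_n^j\to T^j$ locally uniformly,

$$\hat\gamma_{m_n}\to\Psi\big(c(\Gamma_0-\Gamma_\infty)\big).\tag{A.14}$$

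This limit has a density, because $\Psi$ is analytic and nonconstant. If $|\theta|^{m_n}$ is not $o(\sqrt k)$, then along some subsequence there are $m_n'\le m_n$ such that $\theta^{m_n'}/\sqrt k$ has a finite nonzero limit. By (A.14), uniform consistency fails.

For the remaining parts, let $m_n^*=\lceil\log k/(2\log|\theta|)\rceil$, so that $m_n-m_n^*\to\infty$. Passing to a subsequence, we may assume that $\theta^{m_n^*}/\sqrt k\to c\ne0$. Then $\hat\gamma_{m_n^*}\to g^*:=\Psi(c(\Gamma_0-\Gamma_\infty))$.

ii) Here $c>0$. The identity $\varphi(T(g))=\varphi(g)g/\gamma$ shows that $g<T(g)<1$ on $(\gamma,1)$, and that $1/2<T(g)<g$ on $(1/2,\gamma)$. Consequently $\Psi$ maps $(0,\infty)$ into $(\gamma,1)$ and $(-\infty,0)$ into $(1/2,\gamma)$. So $T^j(g^*)$ tends to $1$ if $\Gamma_0>\Gamma_\infty$, and to $1/2$ if $\Gamma_0<\Gamma_\infty$.

For any small $\eta'>0$, the empirical orbit therefore comes within $\eta'$ of this limit a bounded number of steps after $m_n^*$. It remains there in both cases:

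- The interval $[1/2-\eta',1/2+\eta']$ is invariant by the trapping property, since $0<T'(1/2)<1$.
- The interval $[1-\eta',1]$ is invariant because $T_n$ is nondecreasing on $[1/2,1]$ by (A.1), and $T_n(1-\eta')>1-\eta'$ for large $n$.

iii) Since $T$ preserves $(0,1/2)$, the variable $g^*$ lies in that interval. It has a density, so by Lemma 1 iv) it is almost surely attracted to $\mathcal O$.

Let $P$ be the period and fix $\eta'>0$. Choose a compact interval $I$, centered at a point of $\mathcal O$, on which $|(T^P)'|<1$. Take it so small that $I,T(I),\dots,T^{P-1}(I)$ all have length less than $\eta'$. For some $j$, the point $T^j(g^*)$ is interior to $I$. Hence $\hat\gamma_{m_n^*+j}\in I$ for large $n$. By the trapping property, all later iterates follow the cycle, in its order, to within $2\eta'$. $\square$

**Proof of Corollary 1.** Necessity follows from Theorem 4 i). Sufficiency follows from (A.8) when $\gamma_\star<\gamma<1/2$. When $\gamma=1/2$, it follows from the boundedness of the rescaled orbit in the proof of Theorem 2.

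When $\gamma=\gamma_\star$, Lemma 1 iii) shows that $f^2$ maps every small interval $[\ell-\eta,\ell+\eta]$ into its interior. The trapping property then controls the even iterates, and (A.6) controls the odd ones. $\square$

**Proof of Theorem 5.** Let $u_j=\varphi(\hat\gamma_j)$ and $t_j=f(u_j)=u_j\hat\gamma_j/\gamma$. By Lemma 1 i) and the trapping property, for large $n$ all the $u_j$ and $t_j$ lie in a fixed compact subinterval of $(0,\infty)$. By (A.1),

$$\frac{u_{j+1}}{u_j}=\frac{\hat\gamma_j}\gamma\left\{1+k^{-1/2}\frac{W_n(t_j)}{t_j}\right\}.$$

Take logarithms and sum over $j<m$. Since $\log(u_m/u_0)$ is bounded, we obtain, uniformly in $m$,

$$\sqrt k\,\log\frac{\bar\gamma_m}\gamma=-\frac1m\sum_{j<m}\frac{W(t_j)}{t_j}+O\Big(\frac{\sqrt k}m\Big)+o(1).$$

For $m=m_n$ the right-hand side is bounded, which gives the rate.

If $\gamma_\star\le\gamma<1/2$, then $\sup_j|t_j-\ell|\to0$ by the proof of Corollary 1. The average therefore tends to $W(\ell)/\ell$.

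If $\gamma<\gamma_\star$ and there is an attracting cycle, the proof of Theorem 4 iii) shows that the orbit follows the cycle to any prescribed accuracy after $O(\log k)=o(m_n)$ steps. The average then tends to $P^{-1}\sum_iW(\varphi(g_i))/\varphi(g_i)$. In both cases, exponentiating gives the stated limit. $\square$
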